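# A Short Proof of the Reduction for Quantified Integer Programs with Polyhedral Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantified integer program (QIP) is a game in which two players assign bounded integer variables. Hartisch, Ederer, Lorenz and Wolf confined the universal player to a polytope, assumed to contain an integer point within the bounds and not to depend on the existential variables. They showed that this model reduces in polynomial time to a standard QIP.

We give a shorter proof under the same assumptions. Our reduction needs one constant, and its auxiliary variables are the sign bits of the universal slacks, so they create no new decisions. Correctness is a single equation, which says that every strategy has the same worst case in both games. The equation also proves the original theorems for the original transformation.

## 1 Introduction

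Quantified integer programs model a sequence of decisions taken against an opponent. The existential player ("he") has to satisfy a linear system at low cost, and the universal player ("she") works against him. In the basic model she may choose any integers within given bounds. Applications often impose further rules on her, such as a budget.

Hartisch, Ederer, Lorenz and Wolf [5] expressed such rules by a second linear system in the universal variables, which is assumed to have an integer solution within the bounds. Their main result is that this system can be removed in polynomial time while preserving solvability, the optimal value and an optimal line of play. The idea is to let her break the rules, but to make it unprofitable.

We keep that idea and simplify both the construction and its proof. First, we determine the auxiliary variables by division with remainder, so that he has nothing new to decide. Second, we describe his behavior by one function that serves in both games. It then remains to observe that a maximum does not change when smaller numbers are added to the list. The proof needs no induction on game values, no pruning of strategy trees and no separate argument for the two directions.

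## 2 Previous and Related Work

QIPs are due to Subramani [10], and the version with an objective function follows Lorenz and Wolf [7]. Polyhedral uncertainty was introduced in [5], applied to multistage robust optimization in [3], and extended to decision-dependent sets in [6] and in Hartisch's thesis [4]. The full texts of [4] and [6] were not available to us, so our comparison is with [5].

The transformation in [5] has one indicator for each universal row and a global indicator. It uses four kinds of constants: row minima, violation gaps, relaxation constants and a penalty. The solvable case is handled by comparing principal variations. That argument checks the feasibility of one play and takes the existence of a winning strategy for the transformed program for granted. The unsolvable case is handled separately, by pruning a strategy tree.

The device of relaxing his constraints and lowering his cost after a violation is taken from [5]. Indicators for illegal moves appear earlier in encodings of games as quantified Boolean formulas [1], and restricted quantifiers for constraint problems are studied in [2]. Describing strategies by functions and expressing integer division by linear inequalities are both standard; see for instance [11, Sect. 2.2] and [8], respectively. Our contribution is the short argument that results from combining them.

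**Definition 1 (Quantified Integer Program).** Let $l\le u$ be vectors in $\mathbb Z^n$ and let $\mathcal D=\{x\in\mathbb Z^n\mid l\le x\le u\}$. Let $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, $c\in\mathbb Q^n$ and $Q\in\{\exists,\forall\}^n$. The *QIP* with these data is the following game. The variables $x_1,\dots,x_n$ are assigned in this order within their bounds, by him if $Q_i=\exists$ and by her if $Q_i=\forall$. A point $x\in\mathcal D$ is a *play*, and its prefixes are *positions*. He minimizes and she maximizes the *payoff*

$$f(x)=\begin{cases}c^\top x&\text{if }Ax\le b,\\ +\infty&\text{otherwise.}\end{cases}$$

We write $Q\circ x\in\mathcal D$ for the quantifier sequence. All numbers are encoded in binary.

## 3 The Extension by an Uncertainty Set

**Definition 2 (QIP with Polyhedral Uncertainty Set).** A $\mathrm{QIP}^{\mathrm{PU}}$ is a QIP together with $A^\forall\in\mathbb Q^{m^\forall\times n}$ and $b^\forall\in\mathbb Q^{m^\forall}$ such that

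$$\mathcal P:=\{x\in\mathcal D\mid A^\forall x\le b^\forall\}\ne\emptyset
\quad\text{and}\quad A^\forall_{k,i}=0\ \text{ whenever }Q_i=\exists. \tag{1}$$

A position is *legal* if it is a prefix of a point of $\mathcal P$. She is only permitted to move to legal positions.

**Definition 3 (Strategy).** A *strategy* is a subtree of the game tree that contains the root, one move at each of his nodes and all permitted moves at each of her nodes. Its *value* is the minimax value of its root, that is, the largest payoff at its leaves. It is *winning* if its value is finite, and *optimal* if no strategy has a smaller value. A leaf at which an optimal winning strategy attains its value is a *principal variation* (PV).

These are the notions of [5]. To compare two games on the same variables, we let him prepare a reply to illegal moves as well.

**Definition 4 (Plan).** A *plan* $\sigma$ prescribes a move at every position, legal or not, at which he is to move. We write $X_\sigma\subseteq\mathcal D$ for the set of plays in which he follows $\sigma$ and she obeys only the bounds.

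Every plan determines a strategy. Every strategy arises in this way, since moves outside its tree can be filled in arbitrarily. Moreover,

$$\text{in a }\mathrm{QIP}^{\mathrm{PU}}\text{, the strategy of }\sigma\text{ has the nonempty leaf set }X_\sigma\cap\mathcal P. \tag{2}$$

Indeed, by (1) the empty position is legal and his moves keep a position legal. At a legal position she has at least one permitted move, and all her permitted moves keep it legal. So play against $\sigma$ never gets stuck and ends in $\mathcal P$. Conversely, every prefix of a point of $\mathcal P$ is legal.

## 4 The Polynomial-Time Reduction to a QIP

Let $I$ be a $\mathrm{QIP}^{\mathrm{PU}}$. Multiply each row of the universal system by the product of its denominators. This leaves $\mathcal P$ unchanged and makes the slack $s(x)=b^\forall-A^\forall x$ integral on $\mathcal D$. Choose a positive integer $K$ such that

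$$|s_k(x)|<K,\qquad (Ax-b)_j\le K,\qquad c^\top x-c^\top x'<K \tag{3}$$

for all $j,k$ and all $x,x'\in\mathcal D$. One choice is $K=\lceil 2RS\rceil+1$, where $R=\max(1,\|l\|_\infty,\|u\|_\infty)$ and $S$ is the sum of the absolute values of all entries of $A,b,c,A^\forall,b^\forall$.

Write $|y|=\sum_k y_k$. The transformed program $I'$ is the standard QIP with objective $c^\top x-K|y|$, quantifier sequence $Q\circ x\in\mathcal D\ \ \exists y\in\{0,1\}^{m^\forall}$, and constraints

$$0\le s_k(x)+Ky_k\le K-1\qquad(k=1,\dots,m^\forall), \tag{4}$$

$$(Ax-b)_j\le K|y|\qquad(j=1,\dots,m). \tag{5}$$

With the above choice of $K$, it is computed from $I$ in polynomial time.

Since $s_k(x)$ is an integer with $|s_k(x)|<K$, system (4) has exactly one solution $y=y(x)$. It is the vector of sign bits: $y_k=0$ if $s_k(x)\ge0$, and $y_k=1$ if $s_k(x)<0$. Every winning strategy of $I'$ therefore consists of a plan followed by the forced moves $y(x)$. From now on we regard each plan as a strategy of $I'$ in this way.

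Let $g(x)$ be the payoff of $(x,y(x))$ in $I'$, and let $\mu=\min_{x\in\mathcal D}c^\top x$. If $x\in\mathcal P$, then $y(x)=0$, so (5) and the objective are those of $I$. If $x\notin\mathcal P$, then $|y(x)|\ge1$, so (3) shows that (5) holds and that $g(x)\le c^\top x-K<\mu$. Hence

$$g=f\ge\mu\ \text{ on }\mathcal P,\qquad g<\mu\ \text{ on }\mathcal D\setminus\mathcal P. \tag{6}$$

**Lemma 1.** *Every plan $\sigma$ has the same value in $I'$ as in $I$, that is,*

$$\max_{x\in X_\sigma}g(x)=\max_{x\in X_\sigma\cap\mathcal P}f(x), \tag{7}$$

*and the two maxima are attained at the same plays.*

*Proof.* By (2), the right-hand side is the value of $\sigma$ in $I$, and $X_\sigma\cap\mathcal P$ is nonempty. By (6), $g$ agrees with $f$ on this set and is strictly smaller at every other point of $X_\sigma$. ∎

**Theorem 1.** *Let $I$ be a $\mathrm{QIP}^{\mathrm{PU}}$ with a winning strategy and optimal value $v$. Then $I'$ has a winning strategy and optimal value $v$. The two programs have the same optimal plans, and hence the same optimal first-stage decisions for $x$. The PVs of $I'$ are exactly the vectors $(\tilde x,0)$ with $\tilde x$ a PV of $I$.*

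*Proof.* Minimize (7) over $\sigma$. The statement about PVs follows because the maximizers in (7) coincide and lie in $\mathcal P$, where $y(x)=0$. ∎

**Theorem 2.** *If the $\mathrm{QIP}^{\mathrm{PU}}$ $I$ has no winning strategy, then neither has $I'$.*

*Proof.* In this case (7) equals $+\infty$ for every $\sigma$. ∎

**Corollary 1.** *Deciding whether a $\mathrm{QIP}^{\mathrm{PU}}$ has a winning strategy is PSPACE-complete.*

*Proof.* Depth-first search solves $I'$ in polynomial space, since it stores one position and one intermediate value per level. For hardness, recall that deciding the truth of a prenex quantified Boolean formula in conjunctive normal form is PSPACE-complete [9]. Writing each clause as "the sum of its literals is at least 1", with $1-x_i$ for a negated variable, gives an instance with $m^\forall=0$. ∎

This completes the proof of the reduction. Two remarks show that it covers the statements of [5] in full.

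**Remark 1 (Perfect play).** A PV is also described in [5] as a play in which every move is optimal. Theorem 1 holds under this reading too.

Let $h$ be a legal position. Fixing its variables through their bounds gives an instance that satisfies (1), and $K$ still satisfies (3). By Lemma 1, $h$ has the same optimal value in both games, and this value is at least $\mu$. An illegal position has optimal value below $\mu$ in $I'$, because all plays through it lie outside $\mathcal P$. So at a legal position an illegal move is never optimal for her, and both players have the same optimal moves in $I$ and $I'$.

**Remark 2 (The original transformation).** The program of [5] appends existential binary variables $y_1,\dots,y_{m^\forall},p$. It has the objective $c^\top x-\tilde Mp$ and the constraints

$$Ax-Mp\le b,\qquad (A^\forall x)_k\ge L_k+(b^\forall_k+r_k-L_k)\,y_k,\qquad p\le|y|.$$

Here $M_j=\max_{\mathcal D}(Ax-b)_j$, $L_k=\min_{\mathcal D}(A^\forall x)_k$ and $\tilde M=\max_{\mathcal D}c^\top x-\mu+1$. The number $1/r_k$ is the least common denominator of the $k$-th universal row, including $b_k^\forall$.

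Let $g(x)$ now be the least payoff over all $(y,p)$. For $x\in\mathcal P$, the last two constraints hold exactly when $(y,p)=0$, so $g(x)=f(x)$. For $x\notin\mathcal P$, some row $k$ is violated by at least $r_k$. Setting $y_k=p=1$ and all other indicators to 0 is then feasible, and it gives $g(x)\le c^\top x-\tilde M<\mu$. Thus (6) holds again, and with it Lemma 1 and Remark 1.

A strategy for this program is a plan together with a choice of $(y,p)$ after each play. Switching to the best choices never increases its value, and it makes that value the left-hand side of (7). So the program has no winning strategy if $I$ has none. Otherwise, an optimal plan for $I$ with PV $\tilde x$ yields an optimal winning strategy with the same value and PV $(\tilde x,0,0)$. These are Theorems 2 and 1 of [5].

## 5 Example

Consider binary variables with the quantifier sequence $\exists x_1\,\forall x_2\,\exists x_3\,\forall x_4$. She announces demands $x_2$ and $x_4$, subject to the budget $x_2+x_4\le1$. He buys supplies $x_1$ and $x_3$, must ensure $x_2+x_4\le x_1+x_3$, and pays $2x_1+x_2+3x_3+2x_4$.

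The constant $K=9$ satisfies (3). The transformed program has the objective $2x_1+x_2+3x_3+2x_4-9y$ and the constraints

$$0\le 1-x_2-x_4+9y\le8,\qquad x_2+x_4-x_1-x_3\le9y.$$

The plan that always chooses $x_1=1$ and $x_3=0$ produces four plays.

| $(x_2,x_4)$ | legal | forced $y$ | $f$ | $g$ |
|---|---|---|---|---|
| $(0,0)$ | yes | 0 | 2 | 2 |
| $(1,0)$ | yes | 0 | 3 | 3 |
| $(0,1)$ | yes | 0 | 4 | 4 |
| $(1,1)$ | no | 1 | $+\infty$ | $-4$ |

Both sides of (7) equal 4, and both are attained only at $x=(1,0,0,1)$. No plan does better, since covering the legal demands $(0,1)$ costs at least 4.

## 6 Conclusion

For bounded integer variables and a nonempty uncertainty set that does not depend on the existential variables, the reduction of [5] follows from equation (7). Every plan keeps its value and its worst-case plays, and the statements about solvability, optimal values and principal variations are immediate consequences.

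Our program uses $m^\forall$ auxiliary variables and $2m^\forall$ additional inequalities, against $m^\forall+1$ of each in [5]. Its single constant may give weaker linear relaxations than constants chosen row by row, and we make no claim about solver performance. By Remark 2, the short proof applies to either formulation.

## References

1. Ansótegui, C., Gomes, C.P., Selman, B.: The Achilles' heel of QBF. In: Proceedings of AAAI 2005 (2005)
2. Benedetti, M., Lallouet, A., Vautard, J.: QCSP made practical by virtue of restricted quantification. In: Proceedings of IJCAI 2007 (2007)
3. Goerigk, M., Hartisch, M.: Multistage robust discrete optimization via quantified integer programming. Comput. Oper. Res. **135** (2021). arXiv:2009.12256
4. Hartisch, M.: Quantified Integer Programming with Polyhedral and Decision-Dependent Uncertainty. Doctoral thesis, University of Siegen (2020). doi:10.25819/ubsi/4841
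5. Hartisch, M., Ederer, T., Lorenz, U., Wolf, J.: Quantified integer programs with polyhedral uncertainty set. In: CG 2016. LNCS, vol. 10068, pp. 156–166. Springer (2016)
6. Hartisch, M., Lorenz, U.: Mastering uncertainty: towards robust multistage optimization with decision dependent uncertainty. In: PRICAI 2019. Springer (2019)
7. Lorenz, U., Wolf, J.: Solving multistage quantified linear optimization problems with the alpha-beta nested Benders decomposition. EURO J. Comput. Optim. **3**(4), 349–370 (2015)
8. Nguyen, D., Pak, I.: The computational complexity of integer programming with alternations. arXiv:1702.08662 (2017)
9. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**(1), 1–22 (1976)
10. Subramani, K.: Analyzing selected quantified integer programs. In: IJCAR 2004. LNCS, vol. 3097, pp. 342–356. Springer (2004)
11. Hartisch, M., Chew, L.: An expansion-based approach for quantified integer programming. In: CP 2025. LIPIcs, vol. 340, article 12 (2025). arXiv:2506.04452
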